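# Limits of costates in reflecting boundary control problems: a polyhedral dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control-affine Mayer problems with normal reflection on a closed convex set, coupled with unconstrained variables. We ask whether limits of the costates of the Moreau–Yosida approximations satisfy the Pontryagin minimum condition. We also ask whether the limiting subgradients of the value function in the unconstrained variables are initial values of costates. For $C^2$-cone reducible sets, and for semialgebraic cones, each property holds for all data if and only if every tangent cone is polyhedral. Both hold for every planar convex set. An explicit example on the circular cone of $\mathbb R^3$ disproves a convergence theorem of Serea. On all cone reducible sets a weaker minimum condition, written with the reflected velocity, does pass to the limit.

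**Mathematics Subject Classification.** 49K15, 49K40, 49J52, 34A60.

**Keywords.** Boundary reflection, Sweeping process, Pontryagin's principle, Moreau–Yosida approximation, Sensitivity of the value function.

## 1. Introduction

Let $D\subset\mathbb R^d$ be nonempty, closed and convex, and put $K=D\times\mathbb R^m$. We are concerned with the reflected system

$$y'(t)\in f(y(t),u(t))-N_K(y(t))\quad\text{a.e. on }[0,T],\qquad y(0)=x\in K, \tag{1}$$

with measurable controls $u(t)\in U$. The last $m$ coordinates are not reflected. We call them *free variables*; they may carry time, running costs or parameters. Problem $(\mathcal P)$ is to minimize $g(y(T))$, and $V(x)$ is its value.

The usual way around the normal cone is to replace (1) by

$$y_n'=f(y_n,u_n)-\nabla q_n(y_n),\qquad q_n=\tfrac n2\,d_K^2. \tag{2}$$

Let $(\mathcal P_n)$ be the resulting problem and $V_n$ its value. By the nonsmooth maximum principle [10, 21], an optimal pair of $(\mathcal P_n)$ has an adjoint arc such that, almost everywhere,

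$$\begin{cases}p_n'=A_np_n-f_x(y_n,u_n)^{\top}p_n,\quad A_n(t)\in\partial^2q_n(y_n(t)),\quad p_n(T)=\nabla g(y_n(T)),\\[2pt] \langle p_n,f(y_n,u_n)\rangle=\min_{v\in U}\langle p_n,f(y_n,v)\rangle .\end{cases} \tag{3}$$

Convexity keeps the $p_n$ bounded. Serea [20, Theorem 3.5(ii)] states that, for every convex $K$, they can be chosen to have a weak limit $p$ which satisfies, along the limiting optimal pair,

$$\langle p,f(y,u)\rangle=\min_{v\in U}\langle p,f(y,v)\rangle\quad\text{a.e.} \tag{4}$$

The proof, in formulas (20)–(22) of [20], passes to the limit in a product of two sequences that are only known to converge weakly.

Behind this statement lies a question that involves no approximation. Without reflection, every limiting subgradient of $V$ is the initial value of a costate along an optimal trajectory; see [8, 11]. This is why costates can be read as prices and as characteristics of the Hamilton–Jacobi equation. Does this remain true with reflection?

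We answer both questions for the $C^2$-cone reducible sets of Bonnans and Shapiro [4] and for semialgebraic cones. In these classes the answers are positive for all data exactly when all tangent cones are polyhedral. In particular they are negative for the circular cone and for the cones of positive semidefinite matrices of order at least two. For the circular cone we compute the limit costate in an example and find that it violates (4) at almost every time. We also prove a weaker form of (4) that holds on every cone reducible set.

The mechanism is geometric. Near a corner, the adjoint equation keeps projecting the costate orthogonally to the current normal. If there are finitely many faces, turning the costate costs a definite part of its norm, so it cannot oscillate. At a round corner, the state can turn around the vertex at a tiny distance and drag the costate along at high frequency with negligible loss. The control oscillates in phase with it, and this correlation is lost in the weak limit.

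Maximum principles for (1) are known for smooth sets [1, 7, 13], for polyhedra [12], and for finite intersections of smooth sets under qualification conditions [2, 9]. They provide a multiplier for a given minimizer, and nothing here contradicts them. Brokate and Christof [6] characterize the polyhedra for which the solution map is directionally differentiable. Mitake and Ni [18] prove semiconcavity estimates for Neumann problems in smooth domains. To our knowledge, neither the failure of the two properties above nor its geometric characterization has been observed.

Two ideas come from the theory of products of projections. One is that many projections at small angles rotate a vector with little loss [16]. The other is that finitely many projections control displacement by loss of norm [15, 17]; see also [14]. Lemma 4.7 is a version of the latter for continuous time and moving subspaces.

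Section 2 fixes the setting and Section 3 states the results. Section 4 studies the sets and the approximating systems. The proofs are completed in Section 5.

**Notations.** We write $\Pi_K$ for the projection onto $K$, $T_K$ and $N_K$ for the tangent and normal cones, and $B$ for the closed unit ball. The generalized Hessian of Clarke is $\partial^2$. Points of $\mathbb R^d\times\mathbb R^m$ are written $y=(y^1,y^2)$. The lineality space of a convex cone is the largest subspace that it contains. The letter $C$ denotes constants independent of $n$.

## 2. Setting of the problem

### 2.1. Assumptions

By *data* we mean $m$, $T>0$, $U$, $f$ and $g$, subject to the following conditions.

**(A1)** $U$ is a nonempty compact convex subset of a Euclidean space. The map $f$ is affine in $u$ and of class $C^1$, and $f$, $f_x$ are bounded.

**(A2)** $g$ is of class $C^1$.

The polynomial dynamics in our examples are understood to be cut off outside a ball that the trajectories do not leave.

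**Definition 2.1.** The set $D$ is *cone reducible at* $x\in D$ if, near $x$, it coincides with $\Xi^{-1}(\Gamma)$, where $\Gamma\subset\mathbb R^l$ is a pointed closed convex cone and $\Xi$ is a $C^2$ submersion with $\Xi(x)=0$. It is *cone reducible* if this holds at each of its points. It is a *curved polyhedron* if moreover all its tangent cones are polyhedral.

Polyhedra are curved polyhedra. So are convex sets given by finitely many $C^2$ inequalities with linearly independent active gradients. Circular and positive semidefinite cones are cone reducible; see [4, Section 3.4.4] for the notion and for the latter example. Every closed convex cone is cone reducible at the origin.

Completing $\Xi$ to a coordinate system gives a $C^2$ diffeomorphism $\Phi$, defined on a ball $O$ centered at $0$, with

$$\Phi(0)=x,\qquad D\Phi(0)=I,\qquad D\cap\Phi(O)=\Phi(T_D(x)\cap O). \tag{5}$$

Cone reducibility and polyhedrality of tangent cones pass from $D$ to $K$.

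**Definition 2.2.** A closed convex cone $\mathcal N$ is *round* if its relative boundary has a connected relatively open part which is a $C^2$ hypersurface of $\operatorname{span}\mathcal N$ with nonconstant unit normal.

### 2.2. Reflected trajectories and costates

For each control, (1) has a unique Lipschitz solution [5]. Its *reaction* is $\xi=f(y,u)-y'\in N_K(y)$. If $\mathcal A$ is a monotone operator and $y_i'+\mathcal A(y_i)\ni v_i$ for $i=1,2$, with the same initial point, then

$$|y_1(t)-y_2(t)|\le\int_0^t|v_1-v_2|. \tag{6}$$

A similar estimate and Gronwall's lemma show that $V$ is locally Lipschitz.

A *tangent field* is a bounded Lipschitz vector field $Z$ of class $C^1$ whose flow maps $K$ onto $K$. Such fields allow us to write the adjoint equation without differentiating the normal cone.

**Definition 2.3.** A bounded measurable function $p$ is a *costate* along $(y,u)$ if it satisfies (4), if $\langle p,\xi\rangle=0$ a.e., and if the following holds for every tangent field $Z$. The function $\langle p,Z(y)\rangle$ agrees a.e. with an absolutely continuous function whose final value is $\langle\nabla g,Z\rangle(y(T))$ and whose derivative is

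$$\big\langle p,\;DZ(y)y'-f_x(y,u)Z(y)-DZ(y)^{\top}\xi\big\rangle. \tag{7}$$

On a smooth boundary, the last term of (7) is the usual curvature term. Constant fields in the free directions give the classical equation

$$-(p^2)'=f_{x^2}(y,u)^{\top}p,\qquad p^2(T)=\nabla_{x^2}g(y(T)). \tag{8}$$

Our negative results use only (4) and (8). They therefore apply to any notion of costate that includes these two conditions.

**Definition 2.4.** An *approximating sequence* is a sequence $(y_n,u_n,p_n)$, with $n\to\infty$, such that:

- $x_n=y_n(0)$ converges to some $x\in K$, and $n\,d_K(x_n)$ is bounded;
- $(y_n,u_n)$ is optimal for $(\mathcal P_n)$ from $x_n$;
- $p_n$ satisfies (3).

A *limit* is a triple $(y,u,p)$ such that, along a subsequence, $y_n\to y$ uniformly and $(u_n,p_n)\rightharpoonup(u,p)$ weakly in $L^2$.

Limits exist, and $(y,u)$ is then optimal for $(\mathcal P)$; see Lemma 4.4.

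## 3. Main results

We consider three properties of the set $D$. Each is required to hold for all data.

- **(C)** In every approximating sequence, $(p_n)$ is relatively compact in $L^2$.
- **(M)** Every limit of an approximating sequence satisfies (4).
- **(S)** For each $x\in K$ and each limiting subgradient $\pi$ of $V(x^1,\cdot)$ at $x^2$, some optimal pair starting at $x$ has a costate with $p^2(0)=\pi$.

**Theorem 3.1.**

(i) *If $D$ is a curved polyhedron, or any closed convex subset of the plane, then (C), (M) and (S) hold. Moreover, every limit of an approximating sequence is a costate.*

(ii) *If $D$ is cone reducible at one point $x_0$ and $N_D(x_0)$ is round, then (C), (M) and (S) all fail. More precisely, there is a problem with polynomial data and a unique optimal control, and there is a free variable $z$, with the following properties. Every costate satisfies $p^z(0)=0$. Yet increasing the initial value of $z$ by a small amount $\delta>0$ decreases the value by at least $\kappa\delta$, for some $\kappa>0$.*

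The two parts combine into the dichotomy.

**Theorem 3.2.** *Let $D$ be a closed convex set which is cone reducible, or is a semialgebraic cone. Then each of (C), (M) and (S) holds if and only if all tangent cones of $D$ are polyhedral.*

The failure of (M) is not caused by a poor choice of initial points, minimizers or adjoint arcs. In the next example no choice helps.

**Theorem 3.3.** *Let $D=\{(\zeta,h)\in\mathbb R^2\times\mathbb R:|\zeta|\le h\}$, with free variables $(b,c)\in\mathbb R^2\times\mathbb R$. Let $U$ be the unit disc, $\bar u=(\frac12,0)$, $T=1$, and*

$$f=(u,\;-1-h,\;u-\bar u,\;|b|^4),\qquad g=c-h .$$

*Start $(\mathcal P)$ and all $(\mathcal P_n)$ at the origin. Then $u\equiv\bar u$ is the only optimal control of $(\mathcal P)$. For every choice of optimal pairs of $(\mathcal P_n)$ and of solutions of (3),*

$$p_n\rightharpoonup p,\qquad p(t)=(-a(t)\bar u,\;-a(t),\;0,\;1),\qquad a(t)=\tfrac12\exp\tfrac{t-1}2 .$$

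*Thus (4) fails at almost every time, and Theorem 3.5(ii) of [20] is false as stated.*

The last result shows what survives at round corners.

**Theorem 3.4.** *Let $D$ be cone reducible, and let $(y,u,p)$ be a limit of an approximating sequence. Along the corresponding subsequence, $\langle p_n,f(y_n,u_n)\rangle\rightharpoonup\langle p,y'\rangle$ weakly in $L^2$. Consequently, almost everywhere,*

$$\langle p,y'\rangle\le\min_{v\in U}\langle p,f(y,v)\rangle,\qquad 0\le\langle p,f(y,u)\rangle-\min_{v\in U}\langle p,f(y,v)\rangle\le\langle p,\xi\rangle. \tag{9}$$

*In particular, (4) holds at almost every time at which $\langle p,\xi\rangle=0$.*

## 4. Approximation of the reflected control problem

### 4.1. Some properties of cone reducible sets

For a closed convex set $Q$, let $Q_j$ be the set of points at which the lineality space of the tangent cone has dimension $j$.

**Lemma 4.1.** *Let $Q$ be cone reducible. Near each of its points, $Q_j$ coincides with the manifold $\Xi^{-1}(0)$ of Definition 2.1. Countably many such pieces cover $Q$, and $Q_0$ has no accumulation point.*

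*Proof.* Let $\Xi$ be a reduction at $x\in Q_j$. For $x'\in Q$ near $x$, the cone $T_Q(x')$ is the preimage of $T_\Gamma(\Xi(x'))$ under $D\Xi(x')$. If $\Xi(x')=0$, its lineality space is $\ker D\Xi(x')$, which has dimension $j$. Otherwise $T_\Gamma(\Xi(x'))$ contains the line through $\Xi(x')$, and the dimension exceeds $j$. This gives the first and last assertions. The second follows from Lindelöf's theorem. □

**Lemma 4.2.** *Let $D$ be cone reducible or semialgebraic. If $T_D(x_0)$ is not polyhedral, then $N_D(x_0)$ is round.*

*Proof.* Put $\mathcal T=T_D(x_0)$, $\mathcal N=N_D(x_0)$ and $W=\operatorname{span}\mathcal N$. Then $W^\perp$ is the lineality space of $\mathcal T$.

*The semialgebraic case.* A dense open part of the relative boundary of $\mathcal N$ is a $C^2$ hypersurface of $W$ with finitely many components [3]. The cone $\mathcal N$ is the intersection of its supporting half-spaces at the points of this part. Indeed, any point of $W\setminus\mathcal N$ can be joined to the relative interior by a segment that crosses the boundary there. If the normal were constant on each component, $\mathcal N$ and $\mathcal T$ would be polyhedral.

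*The cone reducible case.* Choose a unit vector $a$ with $-a\in\operatorname{ri}\mathcal N$, and put

$$H=\{\eta\in W:\langle a,\eta\rangle=1\},\qquad Q=\mathcal T\cap H,\qquad H_0=W\cap a^\perp.$$

The set $Q$ is compact and is not a polytope. If $\sigma$ is its support function on $H_0$, then

$$\mathcal N=\{\nu+\tau a:\ \nu\in H_0,\ \tau\le-\sigma(\nu)\}.$$

It suffices to find a ball on which $\sigma$ is $C^2$ and $\nabla\sigma$ is not constant.

By (5) and dilation, $\mathcal T$ is cone reducible. At $\eta\in Q$, the kernel of the differential of a reduction contains $W^\perp+\mathbb R\eta$. The restriction of this reduction to $H$ is therefore a submersion. Hence $Q$ is cone reducible in $H$.

Cover $Q$ by countably many pieces $S=\Xi^{-1}(0)$, as in Lemma 4.1. On each piece define

$$G:S\times\mathbb R^l\to H_0,\qquad G(\eta,\lambda)=D\Xi(\eta)^{\top}\lambda .$$

This is a $C^1$ map between manifolds of equal dimension, and $N_Q(\eta)=G(\eta,\Gamma^\circ)$, where $\Gamma^\circ$ is the polar cone. Since $Q$ is compact, each $\nu\in H_0$ has a representation $\nu=G(\eta,\lambda)$ with $\lambda\in\Gamma^\circ$.

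The boundary of $\Gamma^\circ$ is a null set. Together with Sard's theorem, this shows that for almost every $\nu$ each representation has $\lambda\in\operatorname{int}\Gamma^\circ$ and $DG(\eta,\lambda)$ invertible. If $\eta\in Q_0$ for almost every $\nu$, then $\sigma$ is the support function of the finite set $Q_0$, and $Q$ is a polytope. So one of these regular representations has $\dim S\ge1$.

Let $(\eta(\cdot),\lambda(\cdot))$ be the local $C^1$ inverse of $G$ there. Nearby, $\nu\in N_Q(\eta(\nu))$. Thus $\nabla\sigma(\nu)$ is the $H_0$-component of $\eta(\nu)$. It is $C^1$, and it is not constant because $\eta(\cdot)$ is an open map into $S$. □

### 4.2. The approximating equations

**Lemma 4.3.** *Let $x=\Pi_K(y)$, $\xi=\nabla q_n(y)=n(y-x)$ and $A\in\partial^2q_n(y)$. Then $A$ is symmetric, $0\le A\le nI$ and $A\xi=n\xi$. For every tangent field $Z$,*

$$A\Big(Z(x)-\frac1nDZ(x)^{\top}\xi\Big)=-DZ(x)^{\top}\xi. \tag{10}$$

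*Proof.* The assertions are preserved by limits and convex combinations, so we may assume that $A=\nabla^2q_n(y)$ exists. The bounds hold because $q_n$ is convex with $n$-Lipschitz gradient. For $s\ge0$ we have $\nabla q_n(y+s\xi)=(1+ns)\xi$, which gives $A\xi=n\xi$.

Let $\phi_s$ be the flow of $Z$. Then $\xi_s=D\phi_s(x)^{-\top}\xi$ belongs to $N_K(\phi_s(x))$. Hence $\nabla q_n(\phi_s(x)+\xi_s/n)=\xi_s$. Differentiating at $s=0$ gives (10). □

The next facts are standard; compare [5] and [20, Section 4]. We write $\xi_n=\nabla q_n(y_n)$.

**Lemma 4.4.** *Along an approximating sequence, $\xi_n$, $y_n'$ and $p_n$ are uniformly bounded, and*

$$\int_0^T\langle A_np_n,p_n\rangle\,dt\le C. \tag{11}$$

*Limits exist. For each limit, $(y,u)$ is optimal and $\xi_n\rightharpoonup\xi$. Moreover, $V_n\to V$ locally uniformly on $K$.*

*Proof.* The inequality $d_K(y_n)'\le\sup|f|-n\,d_K(y_n)$ bounds $\xi_n$ and $y_n'$. By (3),

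$$\tfrac12(|p_n|^2)'\ge\langle A_np_n,p_n\rangle-C|p_n|^2 .$$

Backward integration bounds $p_n$ and gives (11).

Now take any controls $u_n\rightharpoonup u$, optimal or not, and pass to a subsequence with $y_n\to y$ and $\xi_n\rightharpoonup\xi$. By (A1), $y'=f(y,u)-\xi$. For every bounded measurable $K$-valued $v$ we have $\int\langle\xi_n,v-\Pi_Ky_n\rangle\le0$, and this passes to the limit. So $y$ solves (1). Applying this to optimal controls and to a fixed control gives $V_n(x_n)\to V(x)$ and the optimality of limits. □

### 4.3. The adjoint systems

**Lemma 4.5.** *Along an approximating sequence, $\langle p_n,\xi_n\rangle\to0$ in $L^2$. For each tangent field $Z$,*

$$\frac d{dt}\langle p_n,Z(y_n)\rangle=\big\langle p_n,\;DZ(y_n)y_n'-f_x(y_n,u_n)Z(y_n)-DZ(y_n)^{\top}\xi_n\big\rangle+R_n, \tag{12}$$

*where $R_n\to0$ in $L^2$. If $p_n\to p$ strongly in $L^2$ along a subsequence defining a limit $(y,u,p)$, then $p$ is a costate.*

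*Proof.* Since $|A_np_n|^2\le n\langle A_np_n,p_n\rangle$, estimate (11) shows that $A_np_n/n\to0$ in $L^2$. The first assertion follows from $\langle p_n,\xi_n\rangle=\langle A_np_n/n,\xi_n\rangle$.

By (10) and $|y_n-\Pi_Ky_n|\le C/n$,

$$\langle A_np_n,Z(y_n)\rangle=-\langle p_n,DZ(\Pi_Ky_n)^{\top}\xi_n\rangle+O(|A_np_n|/n).$$

Together with (3) and the continuity of $DZ$, this gives (12).

If $p_n$ converges strongly, we can pass to the limit in (12), in $\langle p_n,\xi_n\rangle$, and in the inequality $\int\langle p_n,f(y_n,v)-f(y_n,u_n)\rangle\ge0$ for every control $v$. □

**Lemma 4.6.** *Let $\pi$ be a limiting subgradient of $V(x^1,\cdot)$ at $x^2$. There is an approximating sequence with $x_n\to x$ and $p_n^2(0)\to\pi$.*

*Proof.* By a diagonal argument we may assume that $\pi$ is a Fréchet subgradient. Then $V(x^1,\cdot)-\varphi$ has a strict local minimum at $x^2$ for some $C^1$ function $\varphi$ with $\nabla\varphi(x^2)=\pi$. By Lemma 4.4, $V_n(x^1,\cdot)-\varphi$ has local minimizers $x_n^2\to x^2$.

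An optimal pair of $(\mathcal P_n)$ from $(x^1,x_n^2)$ locally minimizes $g(y(T))-\varphi(y^2(0))$ when $y^2(0)$ is left free. The nonsmooth maximum principle [21, Theorem 6.2.1] gives (3), together with the transversality condition $p_n^2(0)=\nabla\varphi(x_n^2)$. □

The following estimate is the source of compactness in the polyhedral case.

**Lemma 4.7.** *Let $\Lambda_1,\dots,\Lambda_l$ be fixed subspaces. Let $G(t)$, $t\in I=[t_0,t_1]$, be a Lipschitz family of invertible matrices, and let $P_i(t)$ be the orthogonal projection onto $G(t)\Lambda_i$. Suppose that*

$$p'=-\sum_ia_i(t)P_i(t)p+\phi,\qquad a_i\ge0,$$

*with $a_i$ and $\phi$ integrable, and that $p$, $G$, $G^{-1}$, $G'$ are bounded by $R$. Put*

$$\Delta=\Big(\int_I\sum_ia_i|P_ip|^2\Big)^{1/2}+\int_I|\phi|+|I| .$$

*Then $|p(t)-p(t_0)|\le C\Delta$ on $I$, where $C$ depends only on $R$ and the $\Lambda_i$.*

*Proof.* We use induction on $l$; the case $l=0$ is clear. Let $P(t)$ be the orthogonal projection onto $G(t)\sum_i\Lambda_i$. The maps $P$ and $P_i$ are $C$-Lipschitz, and $|Pv|\le C_1\max_i|P_iv|$ for all $v$.

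Since $PP_i=P_i$, the vector $p-Pp$ varies by at most $C\Delta$ on $I$. Since $\langle Pp,P_ip\rangle\ge0$, we also have

$$|Pp|\le\rho+C\Delta\quad\text{on }I,\qquad \rho=|P(t_0)p(t_0)| .$$

This proves the claim when $\rho\le C_0\Delta$, where $C_0\ge2C_1$ will be fixed below.

Otherwise choose $i$ with $|P_ip|\ge\rho/C_1$ at $t_0$. Let $[t_0,t^*]\subset I$ be the maximal interval on which $|P_ip|\ge\rho/(2C_1)$. Then

$$\int_{t_0}^{t^*}a_i|P_ip|\le\frac{2C_1\Delta^2}{\rho}\le\Delta .$$

We absorb the $i$-th term into $\phi$ and apply the induction hypothesis. It gives $|p(t)-p(t_0)|\le C\Delta$ on $[t_0,t^*]$, with $C$ independent of $C_0$. So $P_ip$ varies by at most $C\Delta$ there. For $C_0$ large this is less than $\rho/(2C_1)$, which forces $t^*=t_1$. □

## 5. Proofs of the main results

### 5.1. Proof of Theorem 3.1(i)

It suffices to prove (C). Lemma 4.5 then shows that limits are costates, which gives (M). Lemma 4.6 gives (S), because the $p_n^2$ are uniformly Lipschitz.

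We may assume that $y_n\to y$ uniformly. We use the following fact [10, Theorems 2.5.1 and 2.6.6]. The set $\partial^2q_n(y)p$ is the convex hull of the limits of $\nabla^2q_n(y_k)p$ as $y_k\to y$, and any given null set may be avoided in taking these limits.

**Step 1. Curved polyhedra.** Cover $[0,T]$ by finitely many closed intervals, on each of which $y$ stays in a single chart $\Phi$ of type (5) for $K$. Fix one such interval.

For each face $F$ of the corresponding polyhedral cone, put $S_F=\Phi(O\cap\operatorname{span}F)$. For $x=\Phi(\eta)$, let $P_F(x)$ be the orthogonal projection onto $D\Phi(\eta)^{-\top}F^\perp$. When $x\in S_F$, this subspace is the normal space of the $C^2$ manifold $S_F$.

Consider the points $w$ close to $K$ with $\Pi_Kw\in\Phi(O\cap\operatorname{ri}F)$. On this set $\Pi_K$ agrees with the projection onto $S_F$. Their derivatives therefore agree almost everywhere on it, so that

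$$D\Pi_K(w)=I-P_F(w)+O(d_K(w)).$$

Since $\nabla^2q_n=n(I-D\Pi_K)$ and $n\,d_K(y_n)\le C$, a measurable selection gives

$$A_np_n=\sum_Fa_F(t)\,P_F(y_n)p_n+O(1),\qquad a_F\ge0,\quad\sum_Fa_F=n .$$

Put $E_n=\sum_Fa_F|P_F(y_n)p_n|^2$. By (11), $\int E_n\le C$. Lemma 4.7, applied in reversed time, yields

$$|p_n(t+\tau)-p_n(t)|^2\le C\int_t^{t+\tau}E_n+C\tau^2 .$$

Hence $\int|p_n(t+\tau)-p_n(t)|^2dt\le C\tau$, and the Riesz–Kolmogorov theorem gives (C).

**Step 2. Planar sets.** Only $p_n^1$ needs attention, so we work in $\mathbb R^2$. Fix $x_0\in D$.

Let $x_k\to x_0$ in $D\setminus\{x_0\}$, let $\nu_k\in N_D(x_k)$ be unit vectors with $\nu_k\to\nu$, and suppose that $(x_k-x_0)/|x_k-x_0|\to\theta$. Then $\nu\in N_D(x_0)$, $\theta\in T_D(x_0)$ and $\langle\nu,\theta\rangle\ge0$. So $\langle\nu,\theta\rangle=0$, and $\nu$ lies on the boundary of the planar cone $N_D(x_0)$. There are at most two such unit vectors $\nu$.

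Let $\Sigma_\delta$ be the union of the open sectors of small half-angle $\delta$ around the rays orthogonal to these vectors. There are at most four of them. We claim that, for $w$ in a neighborhood of $x_0$ independent of $n$,

$$|p|\,|Ap|\le C_\delta\langle Ap,p\rangle\qquad\text{for }A\in\partial^2q_n(w),\ p\notin\Sigma_\delta. \tag{13}$$

The Hessian is $0$ almost everywhere on $D$, and it is $nI$ almost everywhere on $\Pi_D^{-1}(x_0)$. At the other points of differentiability, the unit normal $\nu$ is close to one of the vectors found above. Lemma 4.3 then gives $\langle Ap,p\rangle\ge n\langle p,\nu\rangle^2\ge c_\delta n|p|^2$, with $c_\delta>0$, and $|Ap|\le n|p|$. For fixed $p$, (13) is a closed convex condition on $Ap$, so the claim follows.

Choose a smooth map $\psi:\mathbb R^2\to\mathbb R^2$ that vanishes near $0$, depends only on $|p|$ within each sector of $\Sigma_\delta$, and satisfies $|\psi(p)-p|\le C\delta$ on a ball containing all values of the $p_n^1$. On this ball,

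$$|D\psi(p)Ap|\le C_\delta\langle Ap,p\rangle .$$

Inside the sectors this holds because $\psi$ is radial there. Outside them it follows from (13).

By (11), $\psi(p_n^1)$ is bounded in $BV$ on any time interval during which $y^1$ stays in a compact part of the chosen neighborhood. Finitely many such intervals cover $[0,T]$. Thus, for every $\delta>0$, the sequence $(p_n^1)$ is eventually within $C\delta$ of a sequence bounded in $BV$. It is therefore totally bounded in $L^2$. □

### 5.2. Proof of Theorems 3.1(ii) and 3.2

Translate $x_0$ to $0$. Put $\mathcal N=N_D(0)$ and $W=\operatorname{span}\mathcal N$, and let $\Phi$ be as in (5).

**Step 1. The problem.** Since $\mathcal N$ is a round cone, we can choose a $1$-periodic $C^2$ curve $\nu(\theta)$ in the $C^2$ part of its relative boundary, with $|\nu|\le\frac12$, whose outer unit normal $e(\theta)\in W$ is not constant. By running back and forth along a short arc we may also require

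$$\langle e(\theta),w\rangle\ge\tfrac12,\qquad w:=e(0).$$

The function $e$ is $C^1$. By polarity, $e(\theta)\in T_D(0)$, and $\nu(\theta)$ is normal to $T_D(0)$ at $se(\theta)$ for every $s\ge0$.

Let $\bar u=\int_0^1\nu(\theta)\,d\theta$. This point lies in $\operatorname{ri}\mathcal N$. Otherwise one supporting hyperplane of $\mathcal N$ in $W$ would contain the whole curve, and $e$ would be constant.

Take $U=\mathcal N\cap B$, so that $\bar u$ is interior to $U$ relative to $W$. With free variables $(z,b,c)\in\mathbb R\times W\times\mathbb R$, set

$$f=(u+zw,\;0,\;u-\bar u,\;|b|^4),\qquad g=c-\langle w,y^1\rangle .$$

The horizon $T\le1$ will be chosen below. Let $v(z)$ be the value at the initial point $(0,z,0,0)$.

**Step 2. The costates at $z=0$.** Since $U\subset N_D(0)$, every control leaves $y^1$ at $0$. The cost is then $\int|b|^4$. So $v(0)=0$, and $\bar u$ is the only optimal control.

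Along this pair, (8) gives

$$p^c=1,\qquad p^b=0,\qquad p^z(0)=\int_0^T\langle p^1,w\rangle\,dt. \tag{14}$$

Condition (4) says that $\bar u$ minimizes $\langle p^1,\cdot\rangle$ on $U$. This forces $p^1\perp W$. Hence $p^z(0)=0$ for every costate.

**Step 3. The value for small $z>0$.** Put $\omega=z^{-1/3}$ and $s(t)=zt/2$. With $e$, $e'$ and $\nu$ evaluated at $\omega t$, define

$$\tilde y=\Phi(se),\qquad\tilde\xi=D\Phi(se)^{-\top}\nu\in N_D(\tilde y),\qquad\rho=\tfrac z2e+s\omega e'-zw .$$

In this step the constants are independent of $z$ and $T$. We have

$$\tilde y'+\tilde\xi=\nu+\rho+zw+O(zT).$$

Moreover $\rho\in W$, $|\rho|\le Cz^{2/3}$, and $\langle\rho,e\rangle\le0$ because $e'\perp e$.

The boundary of $\mathcal N$ is $C^2$ near the curve $\nu$. Hence $\nu+\rho$ is within $C|\rho|^2\le Cz^{4/3}$ of $\mathcal N$. We use the control $u=\Pi_{\mathcal N}(\nu+\rho)$, which takes values in $U$ for small $z$. By (6), its trajectory satisfies

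$$|y^1(T)-\tilde y(T)|\le C(zT^2+z^{4/3}).$$

Also $\langle w,\tilde y(T)\rangle\ge zT/4-Cz^2$. Since $\nu-\bar u$ has mean zero,

$$|b|\le C/\omega+Cz^{2/3}\le Cz^{1/3},$$

so $c(T)\le Cz^{4/3}$. Altogether,

$$v(z)\le-zT/4+CzT^2+Cz^{4/3}.$$

Fix $T$ small. Then $v(z)\le-\kappa z$ for all small $z>0$, with $\kappa=T/8$.

**Step 4. Conclusion.** The Lipschitz function $v$ has points of differentiability $z_k\downarrow0$ with $v'(z_k)\le-\kappa$. So it has a limiting subgradient at $0$ which is at most $-\kappa$. By the chain rule [19, Theorem 10.6], this number is the $z$-component of a limiting subgradient $\pi$ of $V(0,\cdot)$ at $0$. In view of Step 2, (S) fails.

Apply Lemma 4.6 to $\pi$ and take a limit $(y,u,p)$. By uniqueness, $u\equiv\bar u$. Since $f_x$ does not depend on the control, the equations for $p_n^2$ pass to the weak limit and give (14). Thus $\int\langle p^1,w\rangle\le-\kappa$, so $p^1$ is not orthogonal to $W$ on a set of positive measure. Condition (4) fails on that set. So (M) fails, and by Lemma 4.5 so does (C). This proves Theorem 3.1(ii).

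To prove Theorem 3.2, suppose first that all tangent cones are polyhedral. In either class $D$ is then a curved polyhedron, and Theorem 3.1(i) applies. Otherwise $D$ is cone reducible at a point whose tangent cone is not polyhedral; for a cone, take the origin. Lemma 4.2 and Theorem 3.1(ii) apply at that point. □

### 5.3. Proof of Theorem 3.3

For every $u\in U$ we have $(u,-1)\in N_D(0)$. So every reflected trajectory has $(\zeta,h)\equiv0$, and $\bar u$ is the only optimal control.

We now study (2) for large $n$. Put $\varepsilon=1/n$, $r=|\zeta|$, $e=\zeta/r$ and $s=r+h$.

**Step 1. An identity for the cost.** When $h\le0$, the $(\zeta,h)$-component of $\nabla q_n$ is

$$n(\zeta,h)\quad\text{if }s\le0,\qquad\tfrac n2(r-h)(e,-1)\quad\text{if }s>0 .$$

For any control, as long as $h\le0$, it follows that

$$h'=-1-(n+1)h+\tfrac n2s_+,\qquad s_+'=-h-\phi, \tag{15}$$

where $s_+=\max(s,0)$ and

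$$\phi=1-\langle u,e\rangle\ \text{ on }\{s>0\},\qquad\phi=-h\ \text{ on }\{s\le0\}.$$

Initially $h'=-1$. While $h\le0$, (15) gives first $h\ge-\varepsilon$, then $s_+\le\varepsilon$, and then $h'\le-\frac12-(n+1)h$. So $h$ cannot return to $0$. On $[0,1]$ we obtain

$$-\varepsilon\le h\le0,\qquad r\le2\varepsilon,\qquad0\le\phi\le2,\qquad h(t)\le-\varepsilon/4\ \text{ for }t\ge\varepsilon. \tag{16}$$

Let $(r^*,h^*)$ correspond to the constant control $(1,0)$. Along this trajectory $s'\ge-h>0$ for $t>0$, so $\phi=0$.

For any other control, $E=h^*-h$ solves

$$E''+(n+1)E'+\tfrac n2E=\tfrac n2\phi,\qquad E(0)=E'(0)=0 .$$

Put $\lambda=\sqrt{n^2+1}$ and $\mu=(n+1-\lambda)/2\in(0,\frac12)$. The cost of the control is therefore

$$-h^*(1)+\int_0^1k_n(1-t)\phi(t)\,dt+\int_0^1|b|^4dt,\qquad k_n(t)=\frac n{2\lambda}\exp(-\mu t)\big(1-\exp(-\lambda t)\big). \tag{17}$$

On $[0,1]$ we have $k_n(t)\ge C^{-1}\min(1,nt)$.

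**Step 2. A competitor.** Choose a smooth $1$-periodic unit vector $\hat e$ with mean $\bar u$, and put $\omega=\varepsilon^{-1/3}$. By rotational symmetry, $(r^*(t)\hat e(\omega t),h^*(t))$ solves the $(\zeta,h)$-equations with input

$$v=\hat e(\omega t)+r^*\omega\,\hat e'(\omega t),\qquad1\le|v|\le1+C\varepsilon^{4/3}.$$

Use the admissible control $v/|v|$. By (6), its trajectory has $h(1)\ge h^*(1)-C\varepsilon^{4/3}$. It also has $|b|\le C\varepsilon^{1/3}$. So its cost is at most $-h^*(1)+C\varepsilon^{4/3}$.

For an optimal control, both integrals in (17) are therefore $O(\varepsilon^{4/3})$. Splitting the first one at $t=1-\varepsilon^{7/6}$ gives

$$\int_0^1\phi\,dt\le C\varepsilon^{7/6}. \tag{18}$$

By (15), (16) and (18), we have $s>0$ on an interval $I_n=[t_n,1]$ with $t_n\to0$. There $r>-h\ge\varepsilon/4$ and $|u_n-e|^2\le2\phi$. We also know that $b_n\to0$ uniformly and $u_n\rightharpoonup\bar u$.

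**Step 3. The adjoint arc.** During $I_n$, the function $q_n=\frac n4(r-h)^2$ is smooth near the trajectory. In the $(\zeta,h)$-variables,

$$A_n=\frac n2(e,-1)\otimes(e,-1)+\frac n2\,\frac{r-h}r\,(e^\perp,0)\otimes(e^\perp,0).$$

Write $p_n^\zeta=\alpha e+\beta e^\perp$ and $p_n^h=\gamma$. Since $r-h\ge r$, estimate (11) gives

$$\|\alpha-\gamma\|_{L^2(I_n)}+\|\beta\|_{L^2(I_n)}\le C\varepsilon^{1/2}.$$

The angular velocity of $e$ is $\Omega=\langle u_n,e^\perp\rangle/r$. By (18), $\|\Omega\|_{L^2(I_n)}\le C\varepsilon^{-5/12}$.

The large terms of (3) cancel in the equation for $\sigma=\alpha+\gamma$, which reads

$$\sigma'=\tfrac12\sigma-\tfrac12(\alpha-\gamma)+\beta\Omega,\qquad\sigma(1)=-1 .$$

The last two terms are $O(\varepsilon^{1/12})$ in $L^1(I_n)$. Hence $\sigma+2a\to0$ uniformly on $I_n$. Since the $p_n$ are bounded and $t_n\to0$,

$$p_n^\zeta+a\,u_n\to0,\qquad p_n^h\to-a\qquad\text{in }L^2(0,1).$$

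Finally, $p_n^c=1$ and $p_n^b(t)=\int_t^14|b_n|^2b_n\to0$. This proves the formula for $p$.

At each time, the only minimizer of $\langle p,f(y,\cdot)\rangle$ on the disc is $(1,0)$, which differs from $\bar u$.

The penalty in [20] is the Moreau envelope of $d_K$, which equals $q_n$ where $n\,d_K\le1$. Slowing time by a factor $2$ puts all trajectories of the example in the interior of that region. So the example applies to that penalty as well. □

### 5.4. Proof of Theorem 3.4

We use a virial argument, testing (12) with the field of dilations about a stratum of $K$.

Take a chart $\Phi$ of type (5) at a point of $K$. Let $\Lambda$ be the lineality space of the tangent cone, with basis $\ell_1,\dots,\ell_j$, and let $P$ be the orthogonal projection onto $\Lambda^\perp$. The flows of the field $\eta\mapsto P\eta$ and of the constant fields $\ell_i$ preserve the tangent cone. Transport these fields by $\Phi$ and multiply them by a cutoff. This gives tangent fields $Z_0,Z_1,\dots,Z_j$.

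Let $S$ be the part of $\Phi(\Lambda\cap O)$ near which the cutoff equals $1$, and let $J=\{t:y(t)\in S\}$. By Lemma 4.1, countably many such sets $J$ cover $[0,T]$.

At $x=\Phi(\eta)\in S$ we have $Z_0(x)=0$ and

$$L(x):=DZ_0(x)=D\Phi(\eta)\,P\,D\Phi(\eta)^{-1}.$$

Thus $L(x)^\top$ is the identity on $N_K(x)$, and the range of $I-L(x)$ has the basis $Z_1(x),\dots,Z_j(x)$. Below, $L$ stands for $L(y(t))$.

**Step 1. The transversal part.** The bounded vectors $\xi_n(t)$ accumulate only in $N_K(y(t))$. Hence $L^\top\xi_n-\xi_n\to0$ in $L^2(J)$. By Lemma 4.5, the functions $\psi_n=\langle p_n,Z_0(y_n)\rangle$ satisfy

$$\psi_n'-\langle p_n,Ly_n'\rangle\to0\quad\text{in }L^2(J).$$

By (12), they are bounded in $H^1(0,T)$. Their weak limit vanishes on $J$, so its derivative vanishes almost everywhere on $J$. Therefore

$$\langle p_n,Ly_n'\rangle\rightharpoonup0\quad\text{in }L^2(J).$$

**Step 2. The tangential part.** For $1\le i\le j$, the functions $\langle p_n,Z_i(y_n)\rangle$ are also bounded in $H^1$. So they converge uniformly. Expanding $(I-L)y_n'$ in the basis $Z_i(y)$, we obtain

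$$\langle p_n,(I-L)y_n'\rangle\rightharpoonup\langle p,(I-L)y'\rangle\quad\text{in }L^2(J).$$

Moreover $Ly'=(Z_0(y))'=0$ almost everywhere on $J$.

The two steps show that $\langle p_n,y_n'\rangle\rightharpoonup\langle p,y'\rangle$ on each $J$, and hence on $[0,T]$. Since $f(y_n,u_n)=y_n'+\xi_n$ and $\langle p_n,\xi_n\rangle\to0$, the first assertion of the theorem follows.

Now pass to the limit in $\langle p_n,f(y_n,u_n)\rangle\le\langle p_n,f(y_n,v)\rangle$, for $v$ in a countable dense subset of $U$. This gives the first inequality in (9). The others follow from $y'=f(y,u)-\xi$. □

**Remark 5.1.** If the controls of an approximating sequence converge strongly in $L^1$, then (4) passes to the limit for every convex $D$, since only one factor converges weakly. This is why arguments that force convergence to a prescribed minimizer are not affected by our examples. Such arguments cannot restore (S), whose failure in Theorem 3.1(ii) concerns the reflected problem itself. We do not classify convex sets of dimension at least three that are neither cone reducible nor semialgebraic cones, and we do not claim (9) without cone reducibility or one of the hypotheses of Theorem 3.1(i).
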